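# Which Average Correlations Can Be Estimated When Scales Vary over Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of time-averaged correlations from $T$ independent, centered elliptical vectors whose correlation matrices stay away from singularity. With equal scales, the similarity estimator of Archakov (2026) recovers the average Fisher-transformed correlation along any correlation path. We determine how far this property extends. If the log relative scale is unknown and Hölder continuous with exponent $s$, a modified estimator retains the limit $\mathcal N(0,\pi^2/4)$ uniformly for $s>1/4$. For $s\le 1/4$, no estimator has a uniform root-$T$ limit distribution. In any dimension, when correlations and log scales both have exponent $s$, we obtain the minimax rate for the average of every smooth, nonconstant function of the correlation matrix. The rate is $T^{-1/2}$ if the function is a linear combination of orthant probabilities, and $T^{-\min(1/2,\,2s)}$ otherwise. The lower bounds hold even for Gaussian data. They come from pairs of models that have different average correlations and exactly the same distribution of observations.

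*Keywords:* Correlation, Fisher Transformation, Minimax Lower Bound, Rough Volatility, Orthant Probability, Matrix Logarithm

*JEL Classification:* C13, C14, C58

## 1 Introduction

Correlations are usually estimated over periods in which they are not constant. A daily correlation computed from intraday returns, for example, is understood as an average over the trading day, during which the volatilities also move. It therefore matters which averages can be recovered from the data, and how accurately.

Building on Fisher (1919), Archakov (2026) shows that one centered elliptical observation with equal scales yields a *similarity* variable, which equals the Fisher-transformed correlation plus a hyperbolic secant error. The error distribution is free of all parameters. As a consequence, the mean similarity estimates the average Fisher correlation with variance $\pi^2/(4T)$, however irregularly the correlation changes. For identically distributed data with unequal scales, he shows that a preliminary equalization of the scales leaves the limit distribution of his likelihood-based estimator unchanged. Dürre and Vogel (2016) have a related result for the spatial sign correlation. Archakov leaves open the adaptation to intraday data with changing volatilities and correlations.

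A large literature estimates integrated functions of a changing covariance matrix. Jacod and Rosenbaum (2013) and Li, Liu and Xiu (2019) obtain the root-$T$ rate for semimartingale volatility, and Li and Liu (2021) also accommodate long memory. Empirical work, however, suggests volatility paths with exponents near $0.1$ (Gatheral, Jaisson and Rosenbaum (2018)). Another approach avoids volatility estimation by using only signs. Hansen and Luo (2023) show that quadrant estimators of a constant correlation remain consistent under changing volatility, while the Pearson and Kendall estimators generally do not. Hansen and Zheng (2026) use signs to measure market-wide correlation.

In this paper, we first locate the boundary of scale equalization. If the log relative scale has Hölder exponent above $1/4$, a jackknife version of the similarity estimator is asymptotically equivalent to the one that uses the true scales. No smoothness of the correlation is needed. At or below $1/4$, no estimator has a root-$T$ limit distribution that holds uniformly over the paths.

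Our main result is a classification in any dimension $n$. Suppose that correlations and log scales both have exponent $s<1/4$. Then the average of a smooth function of the correlation matrix can be estimated at the root-$T$ rate if and only if the function is a linear combination of orthant probabilities. These functions form a space of dimension $2^{n-1}$. For all others the minimax rate is exactly $T^{-2s}$. This applies to the correlations themselves, their Fisher transforms, and the off-diagonal entries of the matrix logarithm. For the last of these, even known scales do not help once $n\ge4$. To our knowledge, these bounds and the classification are new.

The closest precedent for the lower bound is Wang, Brown, Cai and Levine (2008). There, a rough regression mean imitates additional variance, which leads to the same exponent $2s$. In our problem the mean is known, and one direction of change in the covariance matrix imitates two others. Our target is the average over the observed periods, so the obstruction is not a discretization error.

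## 2 Two Indistinguishable Models

Let $x_1,\dots,x_T$ be independent $n$-dimensional elliptical vectors with zero location,
$$
x_t=R_t\,\Sigma_t^{1/2}u_t,\qquad \Sigma_t=\Lambda_tC_t\Lambda_t,\qquad \Lambda_t=\operatorname{diag}(\sigma_{1,t},\dots,\sigma_{n,t}).
$$
Here $u_t$ is uniform on the unit sphere, $R_t>0$ is independent of $u_t$, and $C_t$ is a positive definite correlation matrix. The distribution of $R_t$ may change with $t$ and need not have moments. The parameter paths are deterministic. Random paths are covered by conditioning, provided that the model holds conditionally on the whole path.

Fix $L>0$. For $s\in[0,1]$, we call a sequence $(a_t)$ *$s$-Hölder* if
$$
\|a_t-a_u\|\le L\,(|t-u|/T)^s\qquad\text{for all }t\ne u.
$$
The case $s=0$ bounds the oscillation and imposes no smoothness.

For $n=2$, let $\rho_t$ be the correlation and $\eta_t=\log(\sigma_{2,t}/\sigma_{1,t})$. Write $\phi_\rho=\operatorname{artanh}\rho$. The target is $\bar\phi=T^{-1}\sum_t\phi_{\rho_t}$. The similarity computed with a trial value $\eta$ is
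$$
\phi_{r,t}(\eta)=\log\left|\frac{e^{\eta/2}x_{1,t}+e^{-\eta/2}x_{2,t}}{e^{\eta/2}x_{1,t}-e^{-\eta/2}x_{2,t}}\right| .
$$
We use three facts from Archakov (2026, Theorem 1, Proposition 2 and Lemma A.2). First, $\phi_{r,t}(\eta_t)-\phi_{\rho_t}$ has density $\pi^{-1}\operatorname{sech}(\cdot)$, with variance $\pi^2/4$. Second,
$$
\mathbb E\,\phi_{r,t}(\eta_t+d)=\operatorname{artanh}(\rho_t\operatorname{sech}d).\tag{1}
$$
Third, with $w_t=\log|x_{2,t}/x_{1,t}|$, the variable $v_t=w_t-\eta_t$ has the symmetric density
$$
\frac{\sqrt{1-\rho_t^2}}{\pi}\cdot\frac{\cosh v}{\cosh^2v-\rho_t^2}.\tag{2}
$$

By the first fact, the infeasible estimator $\hat\gamma^\circ=T^{-1}\sum_t\phi_{r,t}(\eta_t)$ has the same error distribution for every path. The following example shows what can happen when $\eta_t$ is unknown.

**Proposition 1.** *Let $0<\rho<1$ and $0<\delta<1$, and let $C$ be the $2\times2$ correlation matrix with coefficient $\rho$. Define*
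$$
\Sigma^{(0)}(\omega)=(1+\delta\cos\omega)\,C,
$$
$$
\Sigma^{(1)}(\omega)=C+\delta\cos\omega\begin{pmatrix}\rho&1\\1&\rho\end{pmatrix}+\delta\sqrt{1-\rho^2}\,\sin\omega\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$
*In model $i\in\{0,1\}$, draw $\omega_t$ independently and uniformly on $[0,2\pi)$, and then draw independent $x_t\sim\mathcal N(0,\Sigma^{(i)}(\omega_t))$. The sample has the same distribution in both models, for every $T$.*

*In model 0, $\bar\phi=\phi_\rho$. In model 1, $\mathbb E\bar\phi=m(\delta)$, where $m$ is continuous and*
$$
m(\delta)=\phi_\rho+\tfrac14\rho\,\delta^2+O(\delta^3)\quad(\delta\to0),\qquad m(\delta)\to\infty\quad(\delta\to1).
$$

Model 0 produces an i.i.d. elliptical sample with equal scales, which is the setting of exact inference for the similarity estimator. Yet, for a suitable $\delta$, such a sample with $\rho=0.01$ is equally well explained by an average Fisher correlation of $10$.

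Smoothness limits this ambiguity. An $s$-Hölder path permits $\delta$ of order $T^{-s}$, which leaves a gap of order $T^{-2s}$. This gap is negligible relative to $T^{-1/2}$ exactly when $s>1/4$.

## 3 The Similarity Estimator under Time-Varying Scales

Fix $\bar\rho\in(0,1)$. Let $\mathcal B_T(s)$ be the class of bivariate models in which $|\rho_t|\le\bar\rho$ and $(\eta_t)$ is $s$-Hölder. The correlation path and the radial distributions are otherwise unrestricted.

### 3.1 Local Scale Equalization

A local mean of $w_u$ estimates $\eta_t$. By (1), its error causes a bias that involves its even moments, and these depend on the unknown correlations at neighboring times. We remove the bias without estimating those moments, using the generalized jackknife of Schucany, Gray and Owen (1971). Li, Liu and Xiu (2019) similarly combine several window sizes for volatility functionals.

Choose $\varepsilon\in(0,1)$, and set $N=\lceil T^\varepsilon\rceil$ and $J=\lceil1/\varepsilon\rceil$. For each $t$, take the $JN$ times of the opposite parity that are nearest to $t$. Arrange them in a uniformly random order, independently across $t$ and of the data. Let $\hat\eta_{t,j}$ be the mean of $w_u$ over the first $jN$ of these times. The estimator is
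$$
\hat\gamma_J=\frac1T\sum_{t=1}^T\sum_{j=1}^Jc_j\,\phi_{r,t}(\hat\eta_{t,j}),\qquad c_j=\prod_{\substack{1\le l\le J\\ l\ne j}}\frac{j}{j-l}.\tag{3}
$$
The $c_j$ are the Lagrange weights for extrapolation to zero from the nodes $1/j$. Hence
$$
\sum_jc_j=1,\qquad\sum_jc_j\,j^{-q}=0\quad(q=1,\dots,J-1).\tag{4}
$$

### 3.2 The Smoothness Threshold

Convergence in distribution is called *uniform* over a class if the expectation of each bounded Lipschitz function converges uniformly over that class.

**Theorem 1.** *Let $s\in(0,1]$.*

*(i) There is a constant $K$ such that, uniformly over $\mathcal B_T(s)$,*
$$
\bigl[\mathbb E(\hat\gamma_J-\hat\gamma^\circ)^2\bigr]^{1/2}\le K\,T^{-2s(1-\varepsilon)}+o(T^{-1/2}).
$$
*In particular, if $s>1/4$ and $\varepsilon<1-1/(4s)$, then, uniformly over $\mathcal B_T(s)$,*
$$
\sqrt T(\hat\gamma_J-\bar\phi)\xrightarrow{d}\mathcal N\Bigl(0,\frac{\pi^2}{4}\Bigr).
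$$

*(ii) If $s\le1/4$, there is no sequence of estimators $\hat\gamma$ for which $\sqrt T(\hat\gamma-\bar\phi)$ converges to a fixed distribution uniformly over $\mathcal B_T(s)$. This remains true on the Gaussian subclass in which $(\rho_t)$ is also $s$-Hölder.*

Above the threshold, confidence intervals for $\bar\phi$ thus require no variance estimation. The random ordering is inessential: by Jensen's inequality, part (i) also holds for the average of (3) over all orderings. The statement is asymptotic, and the weights $c_j$ become large as $s$ approaches $1/4$.

## 4 Average Correlations for Multiple Variables

We identify an $n\times n$ correlation matrix with its $n(n-1)/2$ off-diagonal entries. Let $U$ be a nonempty, connected, open set of correlation matrices whose closure contains only positive definite matrices. Let $F$ be an infinitely differentiable function on the positive definite correlation matrices. The target is
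$$
\bar F=\frac1T\sum_{t=1}^TF(C_t).
$$

We consider a large class and a small one.

- In $\mathcal E_T(s)$, the path $(C_t)$ lies in $U$ and is $s$-Hölder. Scales and radial distributions are arbitrary.
- In $\mathcal G_T(s)\subset\mathcal E_T(s)$, moreover, $x_t\sim\mathcal N(0,\Sigma_t)$, and each $(\log\sigma_{i,t})_t$ is $s$-Hölder with values in $[-1,1]$.

For a class $\mathcal P_T$, define the minimax error
$$
\mathcal R(F,\mathcal P_T)=\inf_{\hat F}\sup_{\mathcal P_T}\bigl[\mathbb E(\hat F-\bar F)^2\bigr]^{1/2},
$$
where the infimum includes randomized estimators. We write $\asymp$ when the ratio of two quantities is bounded above and below by positive constants for all large $T$.

For each subset $S\subset\{1,\dots,n\}$ of even size, define the *sign moment*
$$
\tau_S(C)=\mathbb E\prod_{i\in S}\operatorname{sign}(y_i),\qquad y\sim\mathcal N(0,C),
$$
with $\tau_\emptyset=1$. It is unchanged if $y$ is replaced by any centered elliptical vector with correlation matrix $C$. The $2^{n-1}$ sign moments span the same space as the orthant probabilities. For pairs, $\tau_{\{i,j\}}=\frac2\pi\arcsin\rho_{ij}$ (Sheppard (1899)).

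**Theorem 2.** *Let $n\ge2$ and $s\in[0,1]$. Let $F$ be infinitely differentiable and not constant on $U$, and suppose that $\mathcal G_T(s)\subset\mathcal P_T\subset\mathcal E_T(s)$. Then*
$$
\mathcal R(F,\mathcal P_T)\asymp
\begin{cases}
T^{-1/2},&\text{if $F$ is a linear combination of sign moments on $U$},\\[2pt]
T^{-\min(1/2,\,2s)},&\text{otherwise}.
\end{cases}
$$

For two or three variables, the first case contains only affine combinations of the $\arcsin\rho_{ij}$. For every other smooth function, the best rate at $s=0.1$ is $T^{-1/5}$, and at $s=0$ the minimax error does not tend to zero. The rates for $\mathcal G_T(s)$ and $\mathcal E_T(s)$ coincide, so robustness to heavy tails and to arbitrary scale paths costs nothing in the rate.

The condition is easy to check for the usual targets. Sign moments are real analytic, so an analytic $F$ that equals a combination of them on $U$ does so everywhere. Along the line where only $\rho_{12}$ is nonzero, such a combination is affine in $\arcsin\rho_{12}$. This excludes $\rho_{12}$, $\phi_{\rho_{12}}$, $(\log C)_{12}$, $\log\det C$, and the mean pairwise correlation, for every $U$.

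### 4.1 A Characterization of Sign Moments

Extend $F$ to covariance matrices by $f(\Lambda C\Lambda)=F(C)$. Let $\Omega$ be the set of matrices $\Lambda C\Lambda$ with $C\in U$ and $\Lambda$ positive diagonal. Write $a\odot b=(ab'+ba')/2$, and let $\partial_{ij}$ be the derivative in the direction $e_i\odot e_j$, where $e_i$ is the $i$th coordinate vector.

The construction in Proposition 1 can be applied in any two-dimensional subspace. It changes the mean of $f$ at order $\delta^2$, for some subspace and base point, unless
$$
\partial_{ij}\partial_{kl}f=\partial_{ik}\partial_{jl}f\quad\text{on }\Omega,\qquad\text{for all }i,j,k,l.\tag{5}
$$

**Proposition 2.** *The extension $f$ satisfies (5) if and only if $F$ is a linear combination of sign moments on $U$.*

That Gaussian probabilities satisfy (5) follows from Plackett (1954). Together with scale invariance, (5) is a hypergeometric system in the sense of Gelfand, Zelevinsky and Kapranov (1989), and the dimension $2^{n-1}$ is the one their theory gives at generic points. Differential systems for orthant probabilities are studied by Aomoto (1977) and Koyama and Takemura (2015). We give a direct proof that applies at every positive definite matrix. Our contribution here is that this system determines the minimax rate.

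### 4.2 A Rate-Optimal Estimator

Let $z_t=(\operatorname{sign}(x_{i,t}x_{j,t}))_{i<j}$. Its mean is $\mu_t=\mu(C_t)$, where $\mu(C)=(\frac2\pi\arcsin\rho_{ij})_{i<j}$. Using a smooth cutoff, choose a compactly supported, infinitely differentiable $G$ such that $G(\mu(C))=F(C)$ on $U$.

For $s>0$, divide the sample into consecutive blocks of the fixed length $M=\lceil2/s\rceil$, and discard any incomplete block. For a block $B$, let $\tilde\mu_B$ be the mean of $z_u$ over the $\lceil\sqrt T\rceil$ nearest times that lie in blocks of the opposite parity. Set
$$
\hat F_B=\sum_{j=0}^M\frac1{j!}\binom Mj^{-1}\sum_{\substack{t_1<\dots<t_j\\ t_1,\dots,t_j\in B}}D^jG(\tilde\mu_B)\bigl[z_{t_1}-\tilde\mu_B,\dots,z_{t_j}-\tilde\mu_B\bigr],\tag{6}
$$
and let $\hat F$ be the mean of $\hat F_B$ over the blocks. Estimating the terms of a Taylor expansion without bias is a standard device; see, for example, Birgé and Massart (1995). Here each product involves only $M$ adjacent periods, which keeps the bias at order $T^{-2s}$.

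**Proposition 3.** *For $s\in(0,1]$, there is a constant $K$ such that, for all large $T$,*
$$
\sup_{\mathcal E_T(s)}\bigl[\mathbb E(\hat F-\bar F)^2\bigr]^{1/2}\le K\,(T^{-1/2}+T^{-2s}).
$$

Estimator (6) uses only the smoothness of the correlation, whereas (3) uses only that of the relative scale. Using both cannot improve the exponent.

**Corollary 1.** *Let $s_\rho,s_\eta\in(0,1]$ and $s=\max(s_\rho,s_\eta)$. Consider the subclass of $\mathcal B_T(s_\eta)$ in which $(\rho_t)$ is $s_\rho$-Hölder. The minimax error for $\bar\phi$ is $T^{-\min(1/2,\,2s)+o(1)}$. It is of exact order $T^{-\min(1/2,\,2s)}$ if $s>1/4$ or $s_\rho\ge s_\eta$.*

### 4.3 The Matrix Logarithm with Known Scales

Under equal scales and equicorrelation, the multivariate similarity equals the off-diagonal entry of $\log C_t$ plus an error with a known distribution and finite variance (Archakov (2026), Proposition 4). The average of that entry is then estimable at the root-$T$ rate along any path. One may hope for an extension to the unrestricted parametrization of Archakov and Hansen (2021). For four or more variables, this property does not extend.

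**Proposition 4.** *Let $n\ge4$, $s\in[0,1]$ and $F(C)=(\log C)_{12}$. Let $\mathcal G_T^1(s)$ be the subclass of $\mathcal G_T(s)$ with $\sigma_{i,t}=1$ for all $i$ and $t$. Then*
$$
\mathcal R(F,\mathcal G_T^1(s))\asymp T^{-\min(1/2,\,2s)}.
$$

## 5 Conclusion

For independent centered elliptical observations with correlations bounded away from $\pm1$, scale equalization can preserve the limit distribution of the similarity estimator, uniformly over paths, exactly when the log relative scale has Hölder exponent above $1/4$. When both correlations and scales have exponent below $1/4$, the only smooth functions of the correlation matrix whose averages remain root-$T$ estimable are combinations of orthant probabilities. This gives a reason to average correlations on the arcsine scale when little is known about their dynamics.

The lower bounds concern the worst case over Hölder paths, and a specific stochastic model of volatility may permit faster rates. The upper bounds do not cover leverage effects or microstructure noise. We have not determined the minimax constants.

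## Appendix

Throughout, $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The constant $K$ may change from line to line, but it does not depend on $T$ or on the member of the class under consideration.

**Lemma A.1.** *Let $C_*$ be a positive definite correlation matrix, and let $A_0,B_0,A_1,B_1$ be symmetric matrices such that*
$$
(y'A_0y)^2+(y'B_0y)^2=(y'A_1y)^2+(y'B_1y)^2\qquad\text{for all }y\in\mathbb R^n.\tag{A.1}
$$
*Put $\Sigma^{(i)}(\omega)=C_*+\delta(A_i\cos\omega+B_i\sin\omega)$, where $\delta>0$ is such that all these matrices are positive definite. Generate models 0 and 1 from them as in Proposition 1.*

*(a) The sample has the same distribution in both models.*

*(b) Let $f$ be smooth near $C_*$, with Hessian $H=D^2f(C_*)$. Put $m_i=\mathbb Ef(\Sigma^{(i)}(\omega_1))$ and*
$$
\Gamma=H[A_0,A_0]+H[B_0,B_0]-H[A_1,A_1]-H[B_1,B_1].
$$
*For small $\delta$,*
$$
m_0-m_1=\tfrac14\Gamma\delta^2+O(\delta^3),\qquad\Bigl\|\frac1T\sum_tf(\Sigma^{(i)}(\omega_t))-m_i\Bigr\|_2\le\frac{K\delta}{\sqrt T}.
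$$

*(c) Suppose that $C_*\in U$, that $f$ is the extension of $F$, and that $\Gamma\ne0$. Let $0\le s<1/2$ and $\delta=cT^{-s}$, with $c>0$ small enough. Then all realized paths belong to $\mathcal G_T(s)$. For some $c'>0$ and all large $T$, the supremum over these paths of the root mean squared error of any estimator of $\bar F$ is at least $c'T^{-2s}$.*

*Proof.* (a) Let $q(y)^2$ be the common value in (A.1). In either model, $y'\Sigma^{(i)}(\omega)y$ equals $y'C_*y+\delta q(y)\cos(\omega-\vartheta)$, for a phase $\vartheta$ that depends on $i$ and $y$. Since $\omega$ is uniform, the characteristic function $\mathbb E\exp(-y'\Sigma^{(i)}(\omega)y/2)$ does not depend on $i$. The observations are i.i.d. in both models, which proves (a). This identity is the plane-wave case of the mean value theorem of Ásgeirsson (1937).

(b) Expand $f$ to second order at $C_*$. The variables $\cos\omega$, $\sin\omega$ and $\cos\omega\sin\omega$ have mean zero, while $\cos^2\omega$ and $\sin^2\omega$ have mean $1/2$. This gives the first claim. The second holds because the summands are i.i.d. and lie within $K\delta$ of $f(C_*)$.

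(c) Correlations and log scales are smooth functions of $\Sigma$. They therefore stay within $KcT^{-s}$ of their values at $C_*$. Since $(|t-u|/T)^s\ge T^{-s}$ for $t\ne u$, all paths belong to $\mathcal G_T(s)$ when $c$ is small. After reducing $c$ if necessary, we also have $|m_0-m_1|\ge|\Gamma|\delta^2/8$.

Suppose that $\hat F$ has root mean squared error at most $r$ on all these paths. Averaging over the paths and using (b) gives $\|\hat F-m_i\|_2\le r+K\delta/\sqrt T$ in model $i$. By (a), $\hat F$ has the same distribution in both models. Hence
$$
|\Gamma|\delta^2/8\le2r+2K\delta/\sqrt T .
$$
For $s<1/2$, the last term is $o(\delta^2)$. $\square$

For any vectors $a$ and $b$, condition (A.1) holds with
$$
A_0=aa'+bb',\qquad B_0=0,\qquad A_1=aa'-bb',\qquad B_1=ab'+ba',\tag{A.2}
$$
because $(p^2+q^2)^2=(p^2-q^2)^2+(2pq)^2$ for $p=a'y$ and $q=b'y$. For this choice,
$$
\Gamma=4\bigl(H[aa',bb']-H[a\odot b,a\odot b]\bigr).\tag{A.3}
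$$

**Proof of Proposition 1.** The two models are those of (A.2) with $C_*=C$, $a=\sqrt{(1+\rho)/2}\,(1,1)'$ and $b=\sqrt{(1-\rho)/2}\,(1,-1)'$. The matrix $\Sigma^{(1)}$ has positive trace and determinant $(1-\rho^2)(1-\delta^2)$, so it is positive definite. Lemma A.1(a) gives the equality of distributions.

For any $2\times2$ covariance matrix, the Fisher correlation $\phi$ satisfies $\sinh\phi=\Sigma_{12}/\sqrt{\det\Sigma}$. In model 1, with $\delta=\tanh r$, this reads
$$
\sinh\phi=\frac{\rho+\delta\cos\omega}{\sqrt{(1-\rho^2)(1-\delta^2)}}=\sinh\phi_\rho\cosh r+\cosh\phi_\rho\sinh r\cos\omega .
$$
It follows that $m$ is continuous and that, uniformly in $\omega$,
$$
\phi=\phi_\rho+r\cos\omega+\tfrac12\rho\,r^2\sin^2\omega+O(r^3).
$$
Taking expectations gives the expansion at zero.

As $\delta\to1$, the factor $\lambda=[(1-\rho^2)(1-\delta^2)]^{-1/2}$ diverges. The ratio $\phi/\log\lambda$ stays bounded and converges almost surely to $\operatorname{sign}(\rho+\cos\omega)$. Therefore $m(\delta)/\log\lambda\to\frac2\pi\arcsin\rho>0$. $\square$

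**Proof of Theorem 1.** For part (i), define
$$
d_{t,j}=\hat\eta_{t,j}-\eta_t,\qquad\Delta=L(2JN/T)^s,\qquad g_t(d)=\operatorname{artanh}(\rho_t\operatorname{sech}d)-\phi_{\rho_t}.
$$
Take $T$ large enough that the windows exist and $\Delta\le1$. The window of $t$ lies within distance $2JN$ of $t$, so $|\eta_u-\eta_t|\le\Delta$ on it.

By (2), the $v_u$ have mean zero and densities bounded by $Ke^{-|v|}$. The Marcinkiewicz–Zygmund inequality, applied conditionally on the ordering, gives for each fixed $p\ge2$
$$
\mathbb E|d_{t,j}|^p\le K(N^{-p/2}+\Delta^p).\tag{A.4}
$$
The function $g_t$ is even and vanishes at zero. Each of its derivatives is bounded on $\mathbb R$, uniformly over $|\rho_t|\le\bar\rho$.

Since $\sum_jc_j=1$, we can write $\hat\gamma_J-\hat\gamma^\circ=T^{-1}\sum_t(\xi_t+b_t)$, where
$$
b_t=\sum_jc_j\,g_t(d_{t,j}),\qquad\xi_t=\sum_jc_j\bigl[\phi_{r,t}(\hat\eta_{t,j})-\phi_{r,t}(\eta_t)-g_t(d_{t,j})\bigr].
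$$

*[The terms $\xi_t$]* Let $\ell(y)=\log\coth(|y|/2)$, which belongs to $L^2(\mathbb R)$. Then
$$
\phi_{r,t}(\eta_t+d)=\operatorname{sign}(x_{1,t}x_{2,t})\,\ell(v_t-d).
$$
The function $Q(d)=\int[\ell(y-d)-\ell(y)]^2dy$ is bounded and tends to zero as $d\to0$.

Condition on all orderings and on the observations at even times. The $\xi_t$ with odd $t$ are then independent, and they have mean zero by (1). As the density of $v_t$ is bounded, their conditional variances are at most $K\sum_jQ(d_{t,j})$. By (A.4), $\mathbb EQ(d_{t,j})\to0$ uniformly. The same argument applies to even $t$. Thus $\|T^{-1}\sum_t\xi_t\|_2=o(T^{-1/2})$.

*[The mean of $b_t$]* Let $Z_1,\dots,Z_{JN}$ be the variables $w_u-\eta_t$ in the window of $t$, listed in the random order. They are exchangeable. For $2\le p\le J$ and $1\le k\le JN$, grouping terms according to which indices coincide gives
$$
\mathbb E\Bigl(\frac1k\sum_{i=1}^kZ_i\Bigr)^p=k^{-p}\sum_{\Pi}k(k-1)\cdots(k-|\Pi|+1)\;\mathbb E\prod_{i=1}^{|\Pi|}Z_i^{|\Pi_i|}.
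$$
The sum runs over the partitions $\Pi$ of $\{1,\dots,p\}$, with cells $\Pi_1,\dots,\Pi_{|\Pi|}$. The right side is a polynomial in $1/k$ of degree at most $p-1$, with constant term $\mathbb E(Z_1\cdots Z_p)$. Setting $k=jN$ and using (4), we obtain
$$
\sum_jc_j\,\mathbb Ed_{t,j}^p=\mathbb E(Z_1\cdots Z_p).
$$
Given the ordering, the $Z_i$ are independent, with means at most $\Delta$ in absolute value. Hence $|\mathbb E(Z_1\cdots Z_p)|\le\Delta^p\le\Delta^2$.

Now expand $g_t$ at zero to order $J$. There is no constant or linear term, and (A.4) bounds the remainder. This gives
$$
|\mathbb Eb_t|\le K(\Delta^2+N^{-(J+1)/2})\le K(\Delta^2+T^{-(1+\varepsilon)/2}).
$$

*[The variance of the average of $b_t$]* Since $|g_t(d)|\le Kd^2$, we have $\mathbb Eb_t^2\le K(N^{-2}+\Delta^4)$. The variables $b_t$ and $b_u$ are independent when $|t-u|>4JN$. Therefore
$$
\mathbb V\Bigl(\frac1T\sum_tb_t\Bigr)\le\frac{KN}{T}(N^{-2}+\Delta^4)\le\frac K{NT}+K\Delta^4.
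$$

These three bounds prove the inequality in (i), because $\Delta^2\le KT^{-2s(1-\varepsilon)}$. When $2s(1-\varepsilon)>1/2$, the right side of that inequality is $o(T^{-1/2})$. The uniform limit follows because $\hat\gamma^\circ-\bar\phi$ is a mean of $T$ independent variables with density $\pi^{-1}\operatorname{sech}(\cdot)$, in every model.

*[Part (ii)]* Apply Proposition 1 with $\rho=\bar\rho/2$ and $\delta=cT^{-s}$. As in Lemma A.1(c), all realized paths belong to the stated Gaussian subclass when $c$ is small.

Suppose that $\sqrt T(\hat\gamma-\bar\phi)$ converges uniformly to a distribution $\mathcal L$. It then converges to $\mathcal L$ in both models. By Lemma A.1(b), $\sqrt T(\bar\phi-m(\delta))\to0$ in probability in model 1. The variable $Y_T=\sqrt T(\hat\gamma-\phi_\rho)$ has the same distribution in both models. Consequently, both
$$
Y_T\qquad\text{and}\qquad Y_T-\sqrt T\,(m(\delta)-\phi_\rho)
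$$
converge to $\mathcal L$.

For $s<1/4$, the shift diverges, which contradicts tightness. For $s=1/4$, it converges to $\rho c^2/4>0$. This is also impossible, since no probability distribution is invariant under a nonzero translation. $\square$

**Proof of Proposition 2.** Differentiating $f(\Lambda\Sigma\Lambda)=f(\Sigma)$ with respect to the $i$th diagonal entry of $\Lambda$, at the identity, gives
$$
\sum_{l=1}^n\Sigma_{il}\,\partial_{il}f=0,\qquad i=1,\dots,n.\tag{A.5}
$$
We show that the smooth solutions of (5) and (A.5), on any connected open set of positive definite matrices, form a space of dimension at most $2^{n-1}$. Note that $\Omega$ is such a set.

*[Reduction of derivatives]* The operators $\partial_{ij}$ commute. By (5), the derivative $\partial_{i_1i_2}\cdots\partial_{i_{2k-1}i_{2k}}f$ is therefore symmetric in all $2k$ indices. Denote it by $f_\alpha$, where $\alpha_i$ counts the occurrences of $i$ and $|\alpha|=\sum_i\alpha_i$ is even. We have $\partial_{jk}\Sigma_{il}=(e_j\odot e_k)_{il}$. Applying the derivative indexed by $\alpha$ to (A.5) thus gives
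$$
\sum_{l=1}^n\Sigma_{il}\,f_{\alpha+e_i+e_l}+\frac{\alpha_i}{2}f_\alpha=0.\tag{A.6}
$$

Let $V$ be the vector of the $2^{n-1}$ derivatives $f_\alpha$ with $\alpha\in\{0,1\}^n$ and $|\alpha|$ even. It includes $f$ itself. We claim that every $f_\alpha$ is a linear combination of the entries of $V$, with coefficients that are smooth in $\Sigma$ and do not depend on $f$.

We use induction on the *excess* $|\alpha|-\#\{i:\alpha_i>0\}$. If the excess is zero, $f_\alpha$ is an entry of $V$. Otherwise choose $j$ with $\alpha_j\ge2$. Put $\beta=\alpha-e_j$, and let $I$ be the common support of $\alpha$ and $\beta$. For each $i\in I$, equation (A.6) with index $\beta-e_i$ reads
$$
\sum_{l\in I}\Sigma_{il}\,f_{\beta+e_l}=-\sum_{l\notin I}\Sigma_{il}\,f_{\beta+e_l}-\frac{\beta_i-1}{2}f_{\beta-e_i}.
$$
Every index on the right has smaller excess than $\alpha$. The matrix $(\Sigma_{il})_{i,l\in I}$ is positive definite, so these equations can be solved for $f_{\beta+e_j}=f_\alpha$. This proves the claim.

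In particular, $\partial_{ij}V=W_{ij}(\Sigma)V$ for smooth matrices $W_{ij}$ that do not depend on $f$. Along any polygonal path in the domain, $V$ solves a linear ordinary differential equation. Its value at one point therefore determines $f$ on the whole connected domain. This proves the bound on the dimension.

*[The sign moments are a basis]* Let $p_\Sigma(y)$ be the Gaussian density. Its Fourier transform shows that $\partial_{ij}p_\Sigma=\frac12\partial^2p_\Sigma/\partial y_i\partial y_j$. Hence $p_\Sigma$ satisfies (5), and differentiation under the integral shows that each $\tau_S$ does too. Each $\tau_S$ satisfies (A.5) by scale invariance.

Suppose that $\sum_Sa_S\tau_S$ vanishes on $\Omega$. By the uniqueness just proved, it vanishes on the whole positive definite cone. Let $C$ tend to $\zeta\zeta'$, where $\zeta\in\{-1,1\}^n$. Then $\tau_S(C)\to\prod_{i\in S}\zeta_i$, because $|S|$ is even. These products are linearly independent functions of $\zeta$, so all $a_S$ vanish.

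The $2^{n-1}$ sign moments are thus independent solutions on $\Omega$, and they span the solution space. $\square$

**Proof of Proposition 3.** Discarding the incomplete block changes $\bar F$ by $O(1/T)$. The map $\mu$ is Lipschitz on $U$, since the correlations are bounded away from $\pm1$.

Let $\bar\mu_B$ be the mean of $\mu_t$ over $B$. Put $d_t=\mu_t-\bar\mu_B$ and $h_B=\bar\mu_B-\tilde\mu_B$. Then $\sum_{t\in B}d_t=0$ and $\|d_t\|\le KT^{-s}$. The pilot $\tilde\mu_B$ averages $\lceil\sqrt T\rceil$ independent bounded vectors, located within distance $K\sqrt T$ of $B$. For each fixed $p\ge2$, it follows that
$$
(\mathbb E\|h_B\|^p)^{1/p}\le K(T^{-1/4}+T^{-s/2})\le KT^{-s/4}.\tag{A.7}
$$

Let $F_B^*$ be the conditional mean of $\hat F_B$ given all blocks of the opposite parity. It is obtained from (6) by replacing each $z_t-\tilde\mu_B$ with $h_B+d_t$. The terms that are linear in the $d_t$ cancel, because (6) is symmetric in the times of the block and the $d_t$ sum to zero. The derivatives of $G$ and the vector $h_B$ are bounded. Hence
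$$
F_B^*=\sum_{j=0}^M\frac1{j!}D^jG(\tilde\mu_B)[h_B,\dots,h_B]+O(T^{-2s})=G(\bar\mu_B)+O(\|h_B\|^{M+1}+T^{-2s}).
$$
A second-order expansion at $\bar\mu_B$ gives $G(\bar\mu_B)=M^{-1}\sum_{t\in B}F(C_t)+O(T^{-2s})$. Since $(M+1)s/4\ge1/2$, (A.7) yields
$$
\Bigl\|F_B^*-\frac1M\sum_{t\in B}F(C_t)\Bigr\|_2\le K(T^{-1/2}+T^{-2s}).
$$

Given the even blocks, the differences $\hat F_B-F_B^*$ for the odd blocks are independent, bounded and centered. The same holds with the parities exchanged. Their overall average therefore has $L^2$ norm at most $KT^{-1/2}$. The triangle inequality completes the proof. $\square$

**Proof of Theorem 2.** *[Upper bounds]* If $F=\sum_Sa_S\tau_S$ on $U$, then
$$
\frac1T\sum_t\sum_Sa_S\prod_{i\in S}\operatorname{sign}(x_{i,t})
$$
is unbiased for $\bar F$ and has variance at most $K/T$. In the other case, use Proposition 3 when $s>0$, and the boundedness of $F$ on $U$ when $s=0$.

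*[The parametric lower bound]* Since $F$ is not constant on the connected set $U$, there are $C\in U$ and a symmetric $X$ with zero diagonal such that $DF(C)[X]\ne0$. Consider the constant Gaussian paths $C$ and $C+T^{-1/2}X$, with unit scales. Their targets differ by a quantity of order $T^{-1/2}$, while the Kullback–Leibler divergence between the two samples is bounded. The two-point bound (Tsybakov (2009), Theorem 2.2) gives a minimax error of order at least $T^{-1/2}$.

*[The lower bound $T^{-2s}$]* It remains to treat $s<1/4$ when $F$ is not a combination of sign moments on $U$. By Lemma A.1(c), it suffices to find $C_*\in U$ and vectors $a,b$ for which (A.3) is nonzero.

Suppose that there are none. Fix $C_*\in U$. Polarizing the identity $H[aa',bb']=H[a\odot b,a\odot b]$ in both vectors gives, for all $a,b,c,d$,
$$
2H[a\odot b,c\odot d]=H[a\odot c,b\odot d]+H[a\odot d,b\odot c].
$$
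Each of the three pairings of $a,b,c,d$ thus has a value equal to the mean of the other two. The three values must coincide, so (5) holds at $C_*$.

By scale invariance,
$$
D^2f(\Lambda C_*\Lambda)[\Lambda a\odot\Lambda b,\;\Lambda c\odot\Lambda d]=D^2f(C_*)[a\odot b,\;c\odot d].
$$
Hence (5) holds throughout $\Omega$. By Proposition 2, $F$ is a combination of sign moments on $U$, which is a contradiction. $\square$

**Proof of Corollary 1.** An $s$-Hölder sequence is Hölder with every smaller exponent and the same constant. The class therefore contains $\mathcal G_T(s)$, defined with $U=(-\bar\rho,\bar\rho)$ and Hölder constant $L/2$. Since $\operatorname{artanh}\rho$ is not affine in $\arcsin\rho$, Theorem 2 gives the lower bound.

If $s_\rho\ge s_\eta$, apply Proposition 3 on a slightly larger interval $U$. Otherwise apply Theorem 1(i), with $\varepsilon$ arbitrarily small. $\square$

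**Proof of Proposition 4.** Let $E_{ij}=e_ie_j'+e_je_i'$, and take
$$
A_0=E_{12}+E_{34},\quad B_0=E_{13}-E_{24},\quad A_1=E_{12}-E_{34},\quad B_1=E_{13}+E_{24}.
$$
Condition (A.1) holds because
$$
(y'A_0y)^2-(y'A_1y)^2=16\,y_1y_2y_3y_4=(y'B_1y)^2-(y'B_0y)^2.
$$
All four matrices have zero diagonal, so the paths in Lemma A.1 have unit scales. For this choice,
$$
\Gamma=4\Bigl(\frac{\partial^2F}{\partial\rho_{12}\partial\rho_{34}}-\frac{\partial^2F}{\partial\rho_{13}\partial\rho_{24}}\Bigr).
$$

Write $C=I_n+X$, and use the series $\log C=X-X^2/2+X^3/3-\cdots$ near the identity. In the $(1,2)$ entry, no monomial of degree at most three contains $\rho_{12}\rho_{34}$. The only one that contains $\rho_{13}\rho_{24}$ is $\rho_{13}\rho_{34}\rho_{24}/3$. Therefore
$$
\Gamma=-\tfrac43\rho_{34}+O(\|X\|^2).
$$
As a function of $C$, $\Gamma$ is real analytic on the connected set of positive definite correlation matrices, and it is not identically zero. It is thus nonzero at some $C_*\in U$.

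Lemma A.1(c) now gives the lower bound $T^{-2s}$ for $s<1/4$. The function $F$ is not constant on $U$, and the parametric lower bound in the proof of Theorem 2 uses only unit scales, so that bound applies as well. The upper bound follows from Theorem 2, since $\mathcal G_T^1(s)\subset\mathcal E_T(s)$. $\square$
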